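# THE CONVEX BODIES WHOSE HOMOTHETS HAVE THE LEAST VAPNIK–CHERVONENKIS NUMBERS

Claude

*Autonomous unpublished manuscript*

For a convex body $K\subset\mathbb R^k$, let $V(K)$ be the least $n$ such that the positive homothets of $K$ shatter no set of $n$ points. Let $V^*(K)$ be the least $n$ such that no $n$ of these homothets are independent, as in a Venn diagram. Both numbers are at least $k+2$. For $k\ge3$, each of them equals $k+2$ if and only if $K$ is an ellipsoid or a simplex; neither smoothness nor symmetry is assumed. Thus for $k\ge3$ these are the only bodies that obey Grünbaum's conjectured bound of $k+1$ independent homothets. The resulting lower bound $k+3$ for all other bodies is best possible.

## 1. Introduction

A class $\mathscr C$ of sets *shatters* a finite set if it has every subset of that set as a trace. We write $V(\mathscr C)$ for the least $n\le+\infty$ such that no set of $n$ points is shattered. This number exceeds the VC dimension by one, and it controls the uniform convergence of empirical measures on $\mathscr C$ [12]. Sets $A_1,\dots,A_n$ are *independent* if for every $I\subset\{1,\dots,n\}$ some point belongs to $A_i$ exactly when $i\in I$.

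Let $K\subset\mathbb R^k$ be a convex body, that is, a compact convex set with interior points. Its *homothets* and their dual class are

$$\mathscr H(K):=\{c+rK: c\in\mathbb R^k,\ r>0\},\qquad \mathscr H^*(K):=\big\{\{A\in\mathscr H(K):z\in A\}: z\in\mathbb R^k\big\}.$$

Put $V(K):=V(\mathscr H(K))$ and $V^*(K):=V(\mathscr H^*(K))$. Then $V^*(K)>n$ iff $K$ has $n$ independent homothets.

Wenocur and Dudley [13] gave two sources of classes with small $V$. The intersections of $n$ sets, one from each of $n$ classes linearly ordered by inclusion, have $V\le n+1$ [13, Theorem 2.1]. The sets $\{f+h>0\}$, with $h$ ranging over an $m$-dimensional vector space of functions not containing $f$, have $V=m+1$ [13, Theorem 3.1]. The first result applies to the homothets of a simplex. The second applies to those of a ball, treated earlier in [4]. Both lead to the value $k+2$, and they do so for $V^*$ as well (for balls, see also [10]).

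Grünbaum [7] proved that $V^*(K)\le4$ in the plane and conjectured that $V^*(K)\le k+2$ in general. Naiman and Wynn [8] refuted this with $\lfloor 3k/2\rfloor$ independent translates of a box. Naszódi and Taschuk [9] showed that $V(K)\le4$ in the plane, and constructed a body in $\mathbb R^3$ with $V=V^*=+\infty$. For the cube, $V=\lfloor(3k+3)/2\rfloor$ (Despres [3]). Bhusal et al. [1] give further examples among unit balls of norms, and ask whether such a ball can have $V<k+2$. These lower bounds all concern particular bodies.

We shall show that for $k\ge3$ the bound $k+2$ extends to no body beyond the two supplied by [13]: every other convex body has $V\ge k+3$ and is a counterexample to Grünbaum's conjecture. Section 2 relates both numbers to the faces of the polar body. Section 3 treats $V$, and Section 4 treats $V^*$.

Besides standard facts of convexity [11], we use two characterizations of ellipsoids among convex bodies in $\mathbb R^k$, $k\ge3$.

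**(B)** (Blaschke; see [6, Section 12.3].) Suppose that for each $v\ne0$ the boundary points having a supporting hyperplane parallel to $v$ all lie in one hyperplane. Then the body is an ellipsoid.

**(BM)** (Burton and Mani [2].) Let $a\neq b$ be interior points. Suppose that the sections by $a+\Pi$ and $b+\Pi$ are homothetic for every two-dimensional linear subspace $\Pi$. Then the body is an ellipsoid.

## 2. Faces of the polar body

Assume that $0\in\operatorname{int}K$. Let $P:=\{u:u\cdot z\le1\text{ for all }z\in K\}$ be the polar body, and $E$ its set of extreme points. The gauge of $K$ is $\gamma(z):=\max_{u\in P}u\cdot z$. A *proper* face of $P$ is a nonempty face other than $P$. The proper exposed faces are the sets

$$F(x):=\{u\in P:u\cdot x=1\},\qquad x\in\partial K.$$

We call $K$ *smooth* if each $F(x)$ is a single point. In that case $E=\partial P$.

Let $\mathscr A$ be the vector space of affine functions on $\mathbb R^k$. We embed $\mathbb R^k$ in $\mathscr A$ by identifying $z$ with the function $u\mapsto u\cdot z$.

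**Definition.** Real functions $\varphi_1,\dots,\varphi_m$ are *free* on a set if each of the $2^m$ systems $\pm\varphi_1>0,\dots,\pm\varphi_m>0$ has a solution in it. A *corner function* is a function on $\mathscr A$ of the form

$$\theta\mapsto\max_{u\in F}\,(\alpha(u)+\theta(u)),$$

where $\alpha\in\mathscr A$ and $F$ is a proper face of $P$.

In particular, $\theta\mapsto\theta(e)$ is a corner function for each $e\in E$. Corner functions describe limits of large homothets. Such limits were used for cubes in [3, 5].

**Lemma 2.1.** (a) *If $m$ corner functions are free on $\mathscr A$, then $\mathscr H(K)$ shatters $m$ points.*

(b) *If $m$ functions, each a corner function or of the form $\gamma(z-c)-r$ with $r>0$, are free on $\mathbb R^k$, then $K$ has $m$ independent homothets.*

**Proof.** Suppose $\beta\in\mathscr A$ has maximum $0$ on a compact set $G$, attained exactly on $G'$. Then

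$$\lim_{\lambda\to\infty}\max_G(\eta+\lambda\beta)=\max_{G'}\eta\qquad(\eta\in\mathscr A).\tag{1}$$

Every proper face is reached from some $F(x)$ by a finite chain of faces, each exposed in the preceding one. Freeness involves only finitely many strict inequalities. So by (1) we may assume that the $i$th corner function uses an exposed face $F(x_i)$. On that face $u\cdot x_i=1$, so its function $\alpha$ can be written as $u\cdot\xi_i$. By (1) again,

$$\gamma(\lambda x_i+\xi_i+z)-\lambda\ \longrightarrow\ \max_{u\in F(x_i)}u\cdot(\xi_i+z)\qquad(\lambda\to\infty).$$

Fix a large $\lambda$. For (a), take the points $\lambda x_i+\xi_i$, and to $\theta(u)=u\cdot z-\rho$ assign the homothet $-z+(\lambda+\rho)K$. For (b), replace the $i$th corner function by the homothet $-\lambda x_i-\xi_i+\lambda K$, and $\gamma(z-c)-r$ by $c+rK$. ∎

Conversely, suppose homothets $c_i+r_iK$ have independent traces on a set. Then the functions $\gamma(z-c_i)-r_i$ become free on that set after a slight increase of the $r_i$.

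**Lemma 2.2.** *Let $\ell_1,\dots,\ell_j$ be linearly independent linear forms on a finite-dimensional space. If continuous functions $\varphi_1,\dots,\varphi_m$ are free on their common kernel, then $\varphi_1,\dots,\varphi_m,\ell_1,\dots,\ell_j$ are free on the whole space.*

**Proof.** An arbitrarily small displacement of a point of the kernel gives the $\ell_i$ any prescribed signs. ∎

**Lemma 2.3.** *If $m$ corner functions are free on $\mathbb R^k$, and are invariant there under translation along a line $L$ through $0$, then $K$ has $m+2$ independent homothets.*

**Proof.** The functions are free on some finite set $D$. Replacing each $\alpha$ by $\varepsilon\alpha$ makes them free on $y+\varepsilon D$ for every $y\in L$. Choose $e\in E$ not orthogonal to $L$. Then $\gamma(z)-1$ and $e\cdot z$ are free on $L$. For small $\varepsilon$ all $m+2$ functions are therefore free, and Lemma 2.1 applies. ∎

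**Proposition 2.4.** *Every convex body $K\subset\mathbb R^k$ has $V(K)\ge k+2$ and $V^*(K)\ge k+2$. Equality holds in both for simplices and ellipsoids.*

**Proof.** The evaluations at $k+1$ affinely independent points of $E$ are free on $\mathscr A$, which gives the first bound. For the second, apply Lemma 2.3 to the evaluations at $k-1$ linearly independent points of $E$.

The homothets of a simplex have the form $\{z:e_i\cdot z\le t_i,\ 0\le i\le k\}$. So [13, Theorem 2.1], with $n=k+1$, applies to both $\mathscr H(K)$ and $\mathscr H^*(K)$.

An ellipsoid may be taken to be a ball. The expression $|z-c|^2-r^2$ is $|z|^2$ plus an affine function of $z$. It is also $|c|^2-r^2$ plus an affine function of $c$. So [13, Theorem 3.1], with $m=k+1$, applies to the complements in both classes. ∎

We shall need one example several times. For any $s,t>0$, the three functions

$$\max(\sigma,\tau)-1,\qquad\max(-s\sigma,-t\tau)-1,\qquad\sigma\tag{2}$$

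are free on the $(\sigma,\tau)$-plane. To see this, use the points $(\pm\delta,0)$, $(\pm\delta,R)$, $(\pm\delta,-R)$ and $\pm(R,-R)$, with $\delta$ small and $R$ large. A gain of three sets for two coordinates also appears in the results on boxes in [3, 8].

## 3. Sets shattered by homothets

**Theorem 3.1.** *Let $K\subset\mathbb R^k$ be a convex body, $k\ge3$. Then $V(K)=k+2$ iff $K$ is an ellipsoid or a simplex.*

**Proof.** Proposition 2.4 gives one implication. For the other, assume that no $k+2$ points are shattered.

*Suppose first that $K$ is smooth*, and write $F(x)=\{u(x)\}$. Let $H=v^\perp$ be a hyperplane through $0$. We claim that $u(\partial K\cap H)$ lies in a hyperplane.

If not, there are $x_0,\dots,x_k\in\partial K\cap H$ with the $u(x_i)$ affinely independent. The proof of Lemma 2.1, with all $\xi_i=0$, gives points $y_i=\lambda x_i\in H$ that are shattered by finitely many homothets whose boundaries avoid them. Move $y_1,\dots,y_k$ slightly within $H$ to make them affinely independent, and put $y^\pm:=y_0\pm\varepsilon v$. For small $\varepsilon$, the same homothets cut out every subset of

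$$Y:=\{y_1,\dots,y_k,y^+,y^-\}$$

that contains both or neither of $y^\pm$.

The other subsets of $Y$ are cut out by half-spaces $\{z:\pm v\cdot z+\delta\eta(z)>0\}$. Here $\delta>0$ is small, and $\eta$ is affine with prescribed values $\pm1$ at $y_1,\dots,y_k$. The bounding hyperplanes avoid $Y$. Since $K$ is smooth, each of these half-spaces can be replaced by a large homothet tangent to its boundary. Thus $Y$ is shattered, and this contradiction proves the claim.

The set $u(\partial K\cap H)$ consists exactly of the points of $P$ with a supporting hyperplane parallel to $v$. By (B), $P$ is an ellipsoid, and hence so is $K$.

*Suppose now that $K$ is not smooth.* By a *basis* we mean $k+1$ affinely independent points of $E$, and coordinates in a basis are barycentric. We show in five steps that $P$ is a simplex.

*Step 1. No hyperplane spanned by points of $E$ strictly separates two points of a proper face.*

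Suppose $\beta\in\mathscr A$ vanishes at affinely independent $e_1,\dots,e_k\in E$ and takes both signs on a proper face $F$. Choose $e\in E$ with $\beta(e)\ne0$. The functions $\max_F\theta-1$ and $\theta(e)$ are free on the line $\mathbb R\beta$, which is the common kernel of the forms $\theta(e_i)$. Lemmas 2.2 and 2.1 then give $k+2$ shattered points.

*Step 2. Every proper face $F$ is a simplex.*

Choose affinely independent extreme points of $F$ that span its affine hull, and extend them to a basis. Any further extreme point $e$ of $F$ would have a negative coordinate at some basis point $f\in F$. The hyperplane through the other basis points would then separate $e$ from $f$, contrary to Step 1.

Call two distinct points of $E$ *adjacent* if they lie in a common proper face. By Step 2, the segment joining them is then a face. Since $K$ is not smooth, there is an adjacent pair.

*Step 3. If $f,g$ are adjacent members of a basis, then no $e\in E$ has coordinates at $f$ and $g$ that are both positive or both negative.*

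Let $\beta_f,\beta_g\in\mathscr A$ be these two coordinates. For such an $e$, the function $\beta_g(e)\beta_f-\beta_f(e)\beta_g$ would vanish at $e$ and at the other $k-1$ basis points. It would have opposite signs at $f$ and $g$, contrary to Step 1.

*Step 4. If $f,g,a,b\in E$ are affinely independent and $f,g$ are adjacent, then $a,b$ are adjacent.*

Extend the four points to a basis. If $a,b$ are not adjacent, their midpoint is interior to $P$, and $\beta_f,\beta_g$ vanish there. A suitable ray from the midpoint therefore leaves $P$ at a point where $\beta_f<0$ and $\beta_g<0$. Let $F$ be a proper face containing that point. By Step 1, both coordinates are nonpositive on $F$.

Some vertex $f'$ of $F$ has $\beta_f(f')=-s<0$, and then $\beta_g(f')=0$ by Step 3. Likewise some vertex $g'$ has $\beta_g(g')=-t<0$ and $\beta_f(g')=0$. Since $[f,g]$ and $[f',g']$ are faces,

$$\max(\theta(f),\theta(g))-1,\qquad\max(\theta(f'),\theta(g'))-1,\qquad\theta(f)$$

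are corner functions. On the plane $\theta=\sigma\beta_f+\tau\beta_g$ they reduce to (2). This plane is the common kernel of the evaluations at the other $k-1$ basis points. Again $k+2$ points are shattered, a contradiction.

*Step 5. The set $E$ is a basis.*

Take a basis $e_0,\dots,e_k$ with $e_0,e_1$ adjacent, and divide it into the groups $\{e_0,e_1\}$ and $\{e_2,\dots,e_k\}$. As $k\ge3$, each group has at least two members. By Step 4, the members of a group are pairwise adjacent.

Suppose $e\in E$ is not in the basis, and let $\alpha_0,\dots,\alpha_k$ be its coordinates. Some $\alpha_j$ is negative, because $e$ is extreme. At least two coordinates are positive: if $\alpha_i$ were the only one, $e_i$ would be a convex combination of $e$ and the other basis points. By Step 3, each group carries exactly one positive coordinate.

Let $e_i$ be the point with $\alpha_i>0$ in the group of $e_j$, and replace $e_i$ by $e$ to form a new basis. The other group contains an adjacent pair, so $e$ and $e_j$ are adjacent by Step 4. But in the new basis $e_i$ has the positive coordinates $1/\alpha_i$ and $-\alpha_j/\alpha_i$ at $e$ and $e_j$. This contradicts Step 3.

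Hence $P$ is a simplex, and so is $K$. ∎

## 4. Independent homothets

The argument for $V^*$ starts from a fact about pairs of plane bodies.

**Lemma 4.1.** *If two convex bodies $A,B\subset\mathbb R^2$ are not homothetic, then there are four independent sets, each a homothet of $A$ or of $B$.*

**Proof.** Let $h_A,h_B$ be the support functions, and take unit vectors $v_1,v_2,v_3$ with sum $0$. The sums $\sum h_A(v_i)$ and $\sum h_B(v_i)$ are positive. Hence the linear map $(c,r)\mapsto(c\cdot v_i+rh_B(v_i))_{i\le3}$ is bijective, and it takes the value $(h_A(v_i))_{i\le3}$ at a point with $r>0$.

Replace $B$ by the corresponding homothet. Then $h_A-h_B$ vanishes at the $v_i$, but not at some fourth direction, since $A\neq B$. A small further change of $(c,r)$ makes $h_A-h_B$ alternate strictly in sign around these four directions.

Parametrize the two boundaries by arc length, as $a(s)$ and $b(t)$. Each has at most countably many corners. Apply the area formula to the Lipschitz map $a(s)-b(t)$. It shows that, after almost any translation of $B$, every common boundary point is a smooth point of both curves, with different tangents. Make such a translation, small enough to preserve the alternation. The common points are now finite in number, and the curves cross at each of them.

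There are at least four crossings. Otherwise $\partial A\setminus B$ and $\partial B\setminus A$ would both be path-connected. These two sets are disjoint and lie in $M:=\operatorname{conv}(A\cup B)$. But the support points in our four directions lie on $\partial M$ and belong to them alternately, which is impossible.

Put the origin in $\operatorname{int}(A\cap B)$, and let $p_1,\dots,p_4$ be consecutive crossings. Interchanging $A$ and $B$ if necessary, assume that $\partial A$ runs outside $B$ from $p_1$ to $p_2$ and from $p_3$ to $p_4$. Let $u_i$ be the normal of $A$ at $p_i$, scaled so that $u_i\cdot p_i=1$.

If two crossings have the same normal for $A$, the open segment between them lies in $\partial A\cap\operatorname{int}B$. They are then consecutive, with $\partial A$ running inside $B$ between them. It follows that $\{u_2,u_3\}$ and $\{u_4,u_1\}$ are disjoint. The $u_i$ are extreme points of the polar of $A$, in cyclic order. So some affine function $u\cdot c+\rho$ is positive at $u_2,u_3$ and negative at $u_4,u_1$. For small $\varepsilon>0$, the homothet $A':=\varepsilon c+(1+\varepsilon\rho)A$ has $p_2,p_3$ in its interior and omits $p_4,p_1$.

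Similarly, $\partial B$ runs outside $A$ from $p_2$ to $p_3$, and also from $p_4$ to $p_1$ if these are consecutive. So some homothet $B'$ of $B$ has $p_1,p_2$ in its interior and omits $p_3,p_4$.

Small neighborhoods of the four $p_i$ thus lie in the four different atoms of $A',B'$. Each neighborhood meets all four atoms of $A,B$. Hence $A,B,A',B'$ are independent. ∎

A *section of $K$ parallel to* a linear subspace $\Pi$ will mean a set $K\cap(y+\Pi)$ with $y\in\operatorname{int}K$. Call $\Pi$ *admissible* if $\Pi^\perp$ is linearly spanned by points of $E$.

**Lemma 4.2.** *Suppose $k\ge3$ and $V^*(K)=k+2$.*

(a) *All sections parallel to a given admissible plane are homothetic.*

(b) *For $e\in E$, every section parallel to $e^\perp$ has $V^*=k+1$ as a $(k-1)$-dimensional body.*

**Proof.** A homothet in $\Pi$ of a section parallel to $\Pi$ is the trace on $\Pi$ of a homothet of $K$. Let $\Pi$ be admissible of codimension $j$. By Lemmas 2.1 and 2.2, any $m$ independent traces on $\Pi$ yield $m+j$ independent homothets of $K$. Now (a) follows from Lemma 4.1, and (b) from Proposition 2.4. ∎

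For $x\in\partial K$, let $N(x)$ be the normal cone of $K$ at $x$, which is the cone generated by $F(x)$. Let $T(x):=\{v:u\cdot v\le0\text{ for all }u\in F(x)\}$ be the tangent cone. A normal cone of a convex body contains no line.

**Lemma 4.3.** *Suppose all sections of $K$ parallel to a subspace $\Pi$ are homothets of a body $Q\subset\Pi$. Let $\pi$ be the orthogonal projection onto $\Pi$.*

(a) *For each $x\in\partial K$, one of the following holds:*

&emsp;(i) *$\pi N(x)$ is contained in a normal cone of $Q$;*

&emsp;(ii) *$\pi N(x)=\Pi$, the subspace $\Pi^\perp$ meets the relative interior of $N(x)$, and $Q$ is homothetic to the intersection of $T(x)$ with a translate of $\Pi$.*

(b) *If $\dim\Pi=2$ and $e\in E$, then $\pi e$ is not interior to any two-dimensional normal cone of $Q$.*

**Proof.** (a) For $\lambda\ge1$ we can write

$$\lambda(K-x)\cap(-x+\Pi)=-x+r_\lambda(Q-q_\lambda),\qquad q_\lambda\in Q.$$

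These sets increase with $\lambda$, and the closure of their union is $T(x)\cap(-x+\Pi)$.

If $r_\lambda$ is bounded, this closure is a homothet of $Q$. Then $T(x)\cap\Pi=\{0\}$, and by polarity $\pi N(x)=\Pi$. Linear maps preserve relative interiors of convex sets, so (ii) holds.

Otherwise $r_\lambda\to\infty$, and $q_\lambda\to q$ along some sequence. For $u\in N(x)$ and $q'\in Q$ we have $u\cdot(-x+r_\lambda(q'-q_\lambda))\le0$. Dividing by $r_\lambda$ and passing to the limit gives $u\cdot(q'-q)\le0$, which is (i).

(b) The interior of a cone is open, and $e$ is a limit of exposed points by Straszewicz's theorem. So we may assume that $F(x)=\{e\}$ for some $x$, and that $\pi e\ne0$. Then $T(x)$ is a half-space, and $x+\Pi$ meets $\operatorname{int}K$. The resulting section is smooth at $x$, with normal $\pi e$. But a direction interior to a normal cone is normal only at the corresponding corner. ∎

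**Theorem 4.4.** *Let $K\subset\mathbb R^k$ be a convex body, $k\ge3$. Then $V^*(K)=k+2$ iff $K$ is an ellipsoid or a simplex.*

**Proof.** By Proposition 2.4 it remains to treat a body with $V^*(K)=k+2$. If $K$ is smooth, every plane is admissible, so $K$ is an ellipsoid by Lemma 4.2(a) and (BM).

Assume that $K$ is not smooth. We prove by induction on $k$ that it is a simplex. For $e\in E$, let $\pi_e$ be the orthogonal projection onto $e^\perp$. An *extreme direction* is a positive multiple of a point of $E$.

*The case $k=3$.* For each $e\in E$, Lemma 4.3 applies with $\Pi=e^\perp$ and $Q=Q_e:=K\cap e^\perp$.

*Step 1. Every proper face of $P$ is a point, a segment or a triangle.*

It suffices to consider a two-dimensional exposed face $F(x)$. Let $e$ be one of its extreme points. The line $\mathbb Re$ misses the interior of $N(x)$, so alternative (i) holds. By Lemma 4.3(b), the other extreme points of $F(x)$ project into at most two rays. Two of them projecting into the same ray would be collinear with $e$, which is impossible for extreme points. Hence $F(x)$ is a triangle.

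*Step 2. For each $e\in E$, either $-e$ is an extreme direction, or $-e$ is interior to the cone over a triangular face $abc$. In the second case $Q_e$ is a triangle with edge normals $\pi_ea,\pi_eb,\pi_ec$.*

Choose $x$ with $-e\in N(x)$. Alternative (ii) gives the second case. Under (i), write $-e$ as a combination, with positive coefficients, of some vertices of $F(x)$. The cone $\pi_eN(x)$ contains no line, so each vertex used projects to $0$. This gives the first case.

*Step 3. If the second case occurs for some $e$, then $K$ is a simplex.*

Suppose $h\in E\setminus\{e,a,b,c\}$. Since $-e$ is not an extreme direction, $\pi_eh\neq0$. By Lemma 4.3(b), $\pi_eh$ is an edge normal of $Q_e$. So we may write $h=\alpha a+\beta e$ with $\alpha>0$ and $\beta\neq0$. A negative $\beta$ would put $h$ in the interior of the cone over $abc$. Hence $\beta>0$.

The vector $\pi_e(-h)$ is not an edge normal of the triangle $Q_e$, so $-h$ is not an extreme direction. By Step 2, $Q_h$ is a triangle. But $\pi_ha$ and $\pi_he$ are nonzero and point in opposite directions, and by Lemma 4.3(b) both are edge normals of $Q_h$. This is impossible. Therefore $E=\{e,a,b,c\}$.

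*Step 4. The second case does occur.*

Otherwise the set of extreme directions is symmetric about $0$. Since $K$ is not smooth, Step 1 shows that $P$ has an edge $[f,g]$. Let $S$ be its linear span. Write $-(f+g)=\sum\alpha_iw_i$, where $\alpha_i>0$ and the $w_i$ are vertices of some $F(x)$.

Apply Lemma 4.3 to $\pi_f$. Alternative (ii) is excluded because $\pm f$ are extreme directions. So the $\pi_fw_i$ lie in one normal cone of $Q_f$. Their positive combination $-\pi_fg$ lies on an extreme ray of that cone, by Lemma 4.3(b). Hence all the $\pi_fw_i$ lie on that ray, and all the $w_i$ lie in $S$.

In $S$, the open angle between $f$ and $g$ contains no extreme direction, so neither does the opposite angle. There are therefore exactly two $w_i$. They span an edge of $P$ whose cone contains the opposite angle. As $-f$ and $-g$ are extreme directions, this edge is $[-sf,-tg]$ for some $s,t>0$.

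With $\sigma=f\cdot z$ and $\tau=g\cdot z$, the functions (2) are thus corner functions restricted to $\mathbb R^3$. They are free, and invariant along the line $S^\perp$. Lemma 2.3 gives five independent homothets, a contradiction. This settles the case $k=3$.

*The case $k\ge4$.* By Lemma 4.2(b) and the theorem in dimension $k-1$, every section parallel to some $e^\perp$, $e\in E$, is an ellipsoid or a simplex. Two of the central sections $K\cap e^\perp$ have a common section of dimension at least $k-2\ge2$. This cannot be both an ellipsoid and a polytope, so the central sections are all of one type.

Suppose they are ellipsoids, and fix $e\in E$. The polar of $K\cap e^\perp$ within $e^\perp$ is $\pi_eP$, and its extreme points belong to $\pi_eE$. So $\pi_eE$ meets every ray of $e^\perp$, and every plane in $e^\perp$ is admissible. By Lemma 4.2(a), the sections parallel to $e^\perp$ are all ellipsoids, with quadratic forms that are proportional on every plane. These ellipsoids are therefore homothetic, and Lemma 4.3(a) applies to $\Pi=e^\perp$.

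Choose $x$ with $\dim N(x)\ge2$. If $e$ is an extreme point of $F(x)$, alternative (ii) fails. Then $\pi_eN(x)$ lies in a ray, so $\dim N(x)=2$. Now take instead $e\in E$ outside the span of $N(x)$. The cone $\pi_eN(x)$ is two-dimensional, and both alternatives fail. This contradiction shows that the central sections are simplices.

Fix $e\in E$, and let $\pi_ef_1,\dots,\pi_ef_k$, with $f_i\in E$, be the vertices of the simplex $\pi_eP$. These vectors have a linear dependence with positive coefficients, and any $k-1$ of them are linearly independent. We claim that

$$\pi_eE\subset\bigcup_{i=1}^k\,[0,\infty)\,\pi_ef_i.\tag{3}$$

Given $h\in E$, write $\pi_eh=\sum\alpha_i\pi_ef_i$ with $\min\alpha_i=0$. If (3) fails at $h$, we may suppose that $\alpha_1=0$ and $\alpha_2,\alpha_3>0$. Let $\pi$ be the projection onto the admissible plane $\Pi:=\{e,f_4,\dots,f_k\}^\perp$. Then $K\cap\Pi$ is a triangle with edge normals $\pi f_1,\pi f_2,\pi f_3$. The vector $\pi h=\alpha_2\pi f_2+\alpha_3\pi f_3$ is interior to one of its normal cones, contrary to Lemma 4.3(b). This proves (3).

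Finally, suppose $h\in E\setminus\{e,f_1,\dots,f_k\}$. By (3) we may assume that $h$ lies in the plane spanned by $e$ and $f_1$. The map $\pi_{f_2}$ is injective on that plane, so it takes $e,f_1,h$ to three distinct coplanar rays. But (3), with $f_2$ in place of $e$, places them among $k$ rays of which any $k-1\ge3$ are linearly independent. Hence no such $h$ exists. Thus $E$ has $k+1$ points, and $P$ and $K$ are simplices. ∎

**Corollary 4.5.** *If $k\ge3$ and the convex body $K\subset\mathbb R^k$ is neither an ellipsoid nor a simplex, then $V(K)\ge k+3$ and $V^*(K)\ge k+3$. Both bounds are attained by every polytope with $k+2$ facets.*

**Proof.** The bounds follow from Proposition 2.4 and Theorems 3.1 and 4.4. For the last assertion, apply [13, Theorem 2.1] with $n=k+2$. ∎

The restriction $k\ge3$ is needed in both theorems. By [7, 9] and Proposition 2.4, every plane convex body has $V=V^*=4$.

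For centrally symmetric polytopes the example (2) can be used repeatedly, and the lower bounds are then much larger.

**Proposition 4.6.** *If $K\subset\mathbb R^k$ is a centrally symmetric polytope with interior points, then $V(K)$ and $V^*(K)$ are at least $\lfloor(3k+3)/2\rfloor$. In particular, by [3], the cube minimizes $V$ among such polytopes.*

**Proof.** Put the center at $0$, so that $P=-P$, and let $j:=\lfloor k/2\rfloor$. We first choose edges $[f_i,g_i]$ of $P$, $1\le i\le j$, whose $2j$ endpoints are linearly independent.

Suppose the endpoints chosen so far span $S$, with $\dim S\le k-2$. Project $P$ onto a plane orthogonal to $S$. An edge of the image is the image of a face of $P$, and some edge of that face has endpoints with distinct images. These images lie on a line missing $0$, so the endpoints are linearly independent modulo $S$.

Each pair of edges $\pm[f_i,g_i]$ gives a triple (2) in its own coordinates $f_i\cdot z$, $g_i\cdot z$. We obtain $3j$ corner functions that are free on $\mathbb R^k$. For even $k$, Lemma 2.1 completes the proof.

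For odd $k$, Lemma 2.3 gives $3j+2$ independent homothets. Also, let $e\in E$ complete the endpoints to a linear basis. The $3j$ functions are free on $e^\perp$, which is the common kernel in $\mathscr A$ of $\theta(e)$ and $\theta(-e)$. Lemmas 2.2 and 2.1 then give $3j+2$ shattered points. ∎
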